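# HOW MUCH DIVERSITY DOES A TRAINING SET MISS? SPECTRAL GOOD–TURING ESTIMATION AND REPAIR BEYOND THE ENTROPY WALL

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral entropy guidance restores variation that a generator has lost, and the spectral entropy of the data, called the Entropy Wall, has been proposed as the boundary of such repair. We ask which spectral repair is best and whether the training set alone can identify it. For $n$ i.i.d. samples from any distribution, in any fixed unit-norm representation, we prove that a matrix analogue of the Good–Turing estimator predicts how fresh data will occupy the training spectrum. Three consequences follow, with no dependence on the dimension. First, any generator, including one trained on the same samples, can be exponentially reweighted so that its expected test log-likelihood is within $\widetilde O(n^{-1/2})$ of that of the best Lipschitz function of the regularized log-spectrum. Second, the leave-one-out correction of the kernel covariance competes, in matrix relative entropy, with an oracle choosing among smooth eigenvalue corrections of polylogarithmic resolution. Its regret is $\widetilde O(n^{-2/3})$, which is minimax optimal up to logarithms. Third, every nearly optimal correction in this class exceeds the Entropy Wall by at least its own remaining error, up to a vanishing term.

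## 1 Introduction

A generative model learns from a finite sample, and a finite sample is on average less diverse than its source. This shortfall has been linked to the diversity deficits of trained generators (Farnia et al., 2026a). The *Imaginative Generative AI (IGA)* framework responds by reweighting a generator $P_{\mathrm{ref}}$ toward higher spectral entropy (Anonymous, 2027; Farnia et al., 2026b). Its targets have the form

$$\frac{dQ}{dP_{\mathrm{ref}}}(x)\ \propto\ \exp\big(\phi(x)^\top \Theta\,\phi(x)\big), \tag{1}$$

where $\phi$ is a fixed representation. When the required entropy is at most that of the data distribution, the *Entropy Wall*, reweighting cannot increase the KL divergence from the data.

This guarantee identifies a safe correction, given an unknown population quantity. It leaves open which correction is best, whether that correction can be learned, and whether it stops at the wall.

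Two special cases have well-developed answers. For one-hot features, correcting the spectrum means smoothing empirical frequencies. Good (1953) showed how to do this, and Han et al. (2025) obtained the optimal competitive regret, $n^{-2/3}$ up to logarithms. For features that are linear images of independent coordinates, the answer is the nonlinear shrinkage of Ledoit & Péché (2011). The first theory relies on fixed eigenvectors and the second on random matrix limits. Learned embeddings need satisfy neither assumption.

We show that one estimator works for every distribution. Write $z_j=\phi(x_j)$ and $S=\sum_j z_jz_j^\top$. For each $j$, expand $z_j$ in the eigenbasis of $S-z_jz_j^\top$ and record its squared coefficients *as a function of the eigenvalue*. We call the average of these records the *spectral Good–Turing profile*.

The difficulty is that deleting one observation can change the eigenvectors completely. Bartz (2016) identified this instability as the obstacle to a theory of cross-validated shrinkage. We overcome it with two facts. Spectral projectors are stable on average over the threshold, without any eigengap. Moreover, smooth functions of $S$ are nearly polynomials of polylogarithmic degree in the sample. Our contributions are listed below, and Appendix A discusses related work.

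- We prove distribution-free, dimension-free error bounds for the spectral Good–Turing profile (Theorem 1).
- We derive oracle inequalities for exact reweighting of an arbitrary generator by functions of the training spectrum, without held-out data or retraining (Theorem 2).
- We determine, up to logarithms, the minimax regret against smooth eigenvalue corrections over all distributions of unit vectors (Theorem 3).
- We show that optimal covariance repair in this class crosses the Entropy Wall whenever it leaves any error, and we bound from below the cost of stopping at the wall (Theorem 4).

## 2 Preliminaries

**Representation and Kernel Covariance.** Fix a measurable map $\phi:\mathcal X\to\mathbb R^d$ with $\|\phi(x)\|=1$, chosen independently of the sample. For a distribution $Q$, let $\Sigma_Q=\mathbb E_Q[\phi\phi^\top]$, and write $\Sigma=\Sigma_{P_{\mathrm{data}}}$. For positive semidefinite matrices of unit trace, set

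$$H(A)=-\operatorname{Tr}(A\log A),\qquad D_{\mathrm{mat}}(A\|B)=\operatorname{Tr}[A(\log A-\log B)].$$

The Entropy Wall is $\rho_\star=H(\Sigma)$. We observe $n\ge3$ i.i.d. samples from $P_{\mathrm{data}}$ and put $S_j=S-z_jz_j^\top$. The letters $c,C$ denote positive absolute constants. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$.

**Spectral Profiles.** We parametrize spectra by singular values, meaning square roots of eigenvalues, and write $f[T]=f(T^{1/2})$ for $T\succeq0$. A function $f$ defines the potential $V_f(x)=\phi(x)^\top f[S]\phi(x)$. The *profile* of $Q$ is the probability measure $\mu_Q$ on $[0,\sqrt n]$ with integrals

$$\mu_Q(f)=\mathbb E_Q[V_f]=\operatorname{Tr}(\Sigma_Q f[S]).$$

Thus $\mu=\mu_{P_{\mathrm{data}}}$ describes how fresh data occupy directions that the training set represents strongly, weakly or not at all.

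**Function Classes.** For $0<\tau\le1$, let $\mathcal L_\tau$ consist of the functions satisfying

$$|f(r)-f(r')|\le|\log(r^2+\tau)-\log(r'^2+\tau)|.$$

For a *resolution* $0<\delta\le1/2$, consider even holomorphic functions on the strip $|\operatorname{Im}\zeta|<\delta$ that are real on $\mathbb R$. Among them, define

$$\mathcal G_\delta=\Big\{g:\ g(r)>0,\ |g(\zeta)-g(r)|\le\frac{g(r)}{2(1+|r|)}\Big\},\qquad \mathcal F_\delta=\Big\{f:\ |f(\zeta)-f(r)|\le\frac{2}{1+|r|}\Big\},$$

where the conditions hold for all real $r$ and all $|\zeta-r|<\delta$. The class $\mathcal G_\delta$ is a convex cone, whose members we call *smooth corrections*.

The cone contains the constants. It also contains $(r^2+b)^\alpha$ for $b>0$, $|\alpha|\le1$ and $\delta\le\min(1,\sqrt b)/20$, which covers additive smoothing, linear shrinkage and tempering. At polylogarithmic resolution, it contains the Poisson Bayes rule of every slightly regularized prior.

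**Proposition 1.** *Let $N\ge3$. Let $\Pi$ be any probability measure on $[1/N,\infty)$ plus $1/N$ times Lebesgue measure on that interval, and put $m(s)=\int\theta^se^{-\theta}d\Pi(\theta)$. Then $g(\zeta)=m(\zeta^2+1)/m(\zeta^2)$ belongs to $\mathcal G_\delta$ for $\delta\le c/\log^2N$.*

**Spectral Levels.** Let $\sigma_1\ge\dots\ge\sigma_d$ be the eigenvalues of $(n\Sigma)^{1/2}$, and let $K$ be the number of distinct integers $\lfloor\sigma_i\rfloor$. Since $\sum_i\sigma_i^2=n$,

$$K\le\min\big\{d,\ 1+(3n)^{1/3},\ 1+\sqrt{n\|\Sigma\|}\big\}.$$

Our rates are expressed through

$$\Lambda=\frac{\log n}{\delta},\qquad \varepsilon_n=C\Lambda^C\,\frac Kn, \tag{2}$$

with $C$ sufficiently large. If $1/\delta$ is polylogarithmic in $n$, then $\varepsilon_n=\widetilde O(n^{-2/3})$ for every distribution, and $\varepsilon_n=\widetilde O(1/n)$ when $\|\Sigma\|=O(1/n)$.

## 3 Spectral Good–Turing Estimation

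Define the spectral Good–Turing profile by

$$\widehat\mu(f)=\frac1n\sum_{j=1}^n z_j^\top f[S_j]\,z_j. \tag{3}$$

This probability measure depends only on the Gram matrix of the sample. For one-hot features, $\mu(\{\sqrt k\})$ is the total probability of the symbols seen $k$ times. In that case $\widehat\mu(\{\sqrt k\})=(k+1)\Phi_{k+1}/n$, where $\Phi_{k+1}$ counts the symbols seen $k+1$ times. This is Good's formula.

**Theorem 1.** *For every $d$, $\phi$ and $P_{\mathrm{data}}$, the following hold.*

*(a) For $0<\tau\le1$,*

$$\mathbb E\sup_{f\in\mathcal L_\tau}|\widehat\mu(f)-\mu(f)|\le\frac{C\log^3(n/\tau)}{\sqrt n}.$$

*(b) For $0<\delta\le1/2$, there is a random variable $\Xi\ge0$ with $\mathbb E\,\Xi^2\le\varepsilon_n$ such that, simultaneously for all $f\in\mathcal F_\delta$,*

$$|\widehat\mu(f)-\mu(f)|\le\Xi\sqrt{\operatorname{Var}_\mu(f)}+\Xi^2. \tag{4}$$

Part (a), proved in Appendix B, resolves eigenvalues as small as $\tau$ at logarithmic cost. Part (b), proved in Appendix C, is the main technical result. Its form is that of a bound for a $K$-parameter family evaluated on an independent test set of size $n$, although (3) reuses the training set. The variance factor is what permits rates faster than $n^{-1/2}$.

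## 4 Good–Turing Guidance

Let $P_{\mathrm{ref}}$ be a generator that may depend on the training set in any way. Define $Q_f$ by $dQ_f/dP_{\mathrm{ref}}\propto e^{V_f}$, an instance of (1). Its gain in test log-likelihood is

$$\operatorname{Gain}(f)=\mu(f)-\log\mathbb E_{P_{\mathrm{ref}}}e^{V_f}. \tag{5}$$

This equals $D_{\mathrm{KL}}(P_{\mathrm{data}}\|P_{\mathrm{ref}})-D_{\mathrm{KL}}(P_{\mathrm{data}}\|Q_f)$ whenever the first divergence is finite. We treat expectations under the generator as known. The only unknown term in (5) is then $\mu(f)$, which does not involve the generator. It can therefore be cross-validated without retraining.

Jensen's inequality gives $e^{V_{\log g}}\le V_g$, and hence

$$\operatorname{Gain}(\log g)\ \ge\ \Gamma(g):=\mu(\log g)-\log\mu_{P_{\mathrm{ref}}}(g), \tag{6}$$

with equality for one-hot features. Below, hats indicate that $\mu$ has been replaced by $\widehat\mu$, and empirical objectives are optimized to within $1/n$.

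**Theorem 2.** *For every generator $P_{\mathrm{ref}}$, the following hold.*

*(a) If $\lambda\ge1$ and $\widehat f$ maximizes $\widehat{\operatorname{Gain}}$ over $\lambda\mathcal L_\tau$, then*

$$\mathbb E\Big[\sup_{f\in\lambda\mathcal L_\tau}\operatorname{Gain}(f)-\operatorname{Gain}(\widehat f)\Big]\le\frac{C\lambda\log^3(n/\tau)}{\sqrt n}.$$

*(b) If $\widehat g$ maximizes $\widehat\Gamma$ over $\mathcal G_\delta$, then*

$$\mathbb E\operatorname{Gain}(\log\widehat g)\ \ge\ \mathbb E\sup_{g\in\mathcal G_\delta}\Gamma(g)-\varepsilon_n\ \ge\ -\varepsilon_n.$$

The oracle in (a) knows $P_{\mathrm{data}}$. Its choices include no guidance and the entropy potentials $-\lambda'\phi^\top\log(S+\tau'I)\phi$ for all $0\le\lambda'\le\lambda$ and $\tau'\ge\tau$. Once the potential is fitted, samples are independent, as in IGA.

The gain can be substantial for a generator that imitates its training covariance.

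**Corollary 1.** *Let $a=n^{-1}\mathbb E\operatorname{Tr}[S(S+I)^{-1}]$. With $\lambda=\tau=1$,*

$$\mathbb E\operatorname{Gain}(\widehat f)\ \ge\ 2\big(a^2-\mathbb E\|\Sigma_{P_{\mathrm{ref}}}-S/n\|_1\big)_+^2-\frac{C\log^3n}{\sqrt n}.$$

When the effective dimension $an$ is proportional to $n$, every sufficiently faithful imitator of $S/n$ is therefore improved by a constant number of nats.

## 5 Optimal Repair and the Entropy Wall

### 5.1 Minimax Regret of Covariance Repair

We next repair the covariance itself. For $g\in\mathcal G_\delta$, put $M_g=g[S]/\operatorname{Tr}g[S]$. Its error is

$$R(g)=D_{\mathrm{mat}}(\Sigma\|M_g)=\log\operatorname{Tr}g[S]-\mu(\log g)-\rho_\star. \tag{7}$$

Let $R_\star=\inf_{g\in\mathcal G_\delta}R(g)$. This oracle sees both the sample and the true covariance. Our estimator uses the function $\widehat g\in\mathcal G_\delta$ that minimizes

$$\log\operatorname{Tr}g[S]-\widehat\mu(\log g). \tag{8}$$

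Under the normalization $\operatorname{Tr}g[S]=1$, this is a convex problem.

**Theorem 3.** *(a) For every $d$, $\phi$, $P_{\mathrm{data}}$ and $0<\delta\le1/2$,*

$$\mathbb E[R(\widehat g)-R_\star]\le\varepsilon_n.$$

*(b) Let $n$ be sufficiently large, let $\delta\le\log^{-3}n$, and let $m$ be even with $2\le m\le n^{1/3}/\log^3n$. For every estimator $\widetilde\Sigma\succeq0$ of unit trace, there is a distribution of one-hot features in $\mathbb R^m$ with $K=m$ and*

$$\mathbb E[D_{\mathrm{mat}}(\Sigma\|\widetilde\Sigma)-R_\star]\ge cK/n.$$

*Consequently, for $\delta=\log^{-A}n$ with fixed $A\ge3$, the minimax regret over all dimensions and distributions is $n^{-2/3}$ up to powers of $\log n$.*

The lower bound uses only discrete distributions. Unknown eigenvectors and arbitrary dependence among features thus increase the worst-case regret by at most logarithmic factors.

### 5.2 The Best Repair Crosses the Wall

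**Theorem 4.** *For every sample and every $g\in\mathcal G_\delta$,*

$$H(M_g)\ \ge\ \rho_\star+R(g)-\Lambda\sqrt{2(R(g)-R_\star)}. \tag{9}$$

*In particular, $H(M_g)\le\rho_\star$ implies $R(g)\ge R_\star+R_\star^2/(2\Lambda^2)$. The estimator (8) satisfies*

$$\mathbb E\big[\rho_\star+R(\widehat g)-H(M_{\widehat g})\big]_+\le\frac{C\log^3n}{\delta^2\sqrt n}. \tag{10}$$

Suppose $\mathbb ER_\star^2>2\Lambda^2\varepsilon_n$. Then the leave-one-out estimator has smaller expected error than every rule that selects a smooth correction at or below the wall, even a rule that knows $P_{\mathrm{data}}$.

For example, take $n$ symbols, half with probability $1/(2n)$ and half with probability $3/(2n)$. With probability tending to one, a constant fraction of each kind is unseen. Every $M_g$ assigns these symbols equal probabilities, so Pinsker's inequality gives $R_\star\ge c$. At polylogarithmic resolution, the best repair then exceeds the wall by a constant. The excess entropy expresses uncertainty about where the missing variation lies. Appendix D contains the proofs for Sections 4 and 5.

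## 6 Conclusion and Discussion

A training set contains enough information to repair its own spectrum nearly as well as a smooth oracle can, for every data distribution and in every dimension. The Entropy Wall certifies that an entropy projection is safe, but the best covariance repair can lie well beyond it.

The results have several limits. The oracles range over the stated classes of functions of $S$. Theorem 2 concerns exact reweighting and does not control the error of an approximate diffusion sampler. Theorem 4 concerns covariance estimates, which are themselves generators for one-hot features but need not be realizable in other representations. We have not optimized the logarithmic factors or run experiments.

## References

Anonymous. Is imitation all we need for generative modeling? Spectral entropy guidance for extrapolative generation in diffusion models. ICLR submission, 2027.

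B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.

D. Bartz. Cross-validation based nonlinear shrinkage. arXiv:1611.00798, 2016.

M. Braverman, X. Chen, S. Kakade, K. Narasimhan, C. Zhang, and Y. Zhang. Calibration, entropy rates, and memory in language models. *ICML*, 2020.

C. Cheng. Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254, 2026.

E. B. Davies. Lipschitz continuity of functions of operators in the Schatten classes. *J. London Math. Soc.*, 1988.

B. Efron and C. Stein. The jackknife estimate of variance. *Ann. Statist.*, 1981.

F. Farnia, M. Jalali, and A. Ospanov. Exposing diversity bias in deep generative models. arXiv:2602.14682, 2026a.

F. Farnia, H. Goli, and A. Gohari. Imaginative generative AI: Crossing the entropy wall into worlds beyond imitation. arXiv:2608.09385, 2026b.

I. J. Good. The population frequencies of species and the estimation of population parameters. *Biometrika*, 1953.

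Y. Han, J. Niles-Weed, Y. Shen, and Y. Wu. Besting Good–Turing: Optimality of non-parametric maximum likelihood for distribution estimation. arXiv:2509.07355, 2025.

W. Koolen, W. Kotłowski, and M. Warmuth. Learning eigenvectors for free. *NeurIPS*, 2011.

C. Lam. Nonparametric eigenvalue-regularized precision or covariance matrix estimator. *Ann. Statist.*, 2016.

O. Ledoit and S. Péché. Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields*, 2011.

O. Ledoit and M. Wolf. Nonlinear shrinkage estimation of large-dimensional covariance matrices. *Ann. Statist.*, 2012.

A. Orlitsky and A. T. Suresh. Competitive distribution estimation: Why is Good–Turing good. *NeurIPS*, 2015.

W. Rogers and T. Wagner. A finite sample distribution-free performance bound for local discrimination rules. *Ann. Statist.*, 1978.

J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

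S. van de Geer. Hellinger-consistency of certain nonparametric maximum likelihood estimators. *Ann. Statist.*, 1993.

## A Related Work

**Diversity repair.** Farnia et al. (2026a) study finite-sample entropy bias and prove an entropy projection principle. Spectral reweighting and the Entropy Wall come from the IGA framework. We learn the whole spectral potential and compare it with an oracle. The tempering argument behind (9) adapts entropy calibration (Braverman et al., 2020).

**Competitive distribution estimation.** Orlitsky & Suresh (2015) prove regret $\widetilde O(n^{-1/2})$ for a modified Good–Turing estimator and a lower bound of $n^{-2/3}$ up to logarithms. Han et al. (2025) attain the latter rate by nonparametric maximum likelihood, under Poisson sampling and with logarithmic dependence on the alphabet size. Theorem 3 reaches this exponent for arbitrary unit vectors and fixed sample size. Our benchmark differs from their permutation-invariant oracle, so we do not claim their theorem as a special case. Koolen et al. (2011) study the same matrix loss in online prediction against a fixed matrix.

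**Eigenvalue shrinkage.** Ledoit & Péché (2011) and Ledoit & Wolf (2012) develop optimal shrinkage under random matrix assumptions, and Lam (2016) analyzes sample splitting asymptotically. Cheng (2026) obtains dimension-free spectral laws under conditions that yield Hanson–Wright concentration. We assume only unit norms. The leave-one-out estimator discussed by Ledoit & Wolf (2012) and Bartz (2016) matches eigenvectors across folds by rank, whereas (3) matches them by eigenvalue.

## B Leave-One-Out Stability at All Scales

Define the auxiliary probability measures

$$\mu^\circ(f)=\frac1n\sum_j\operatorname{Tr}(\Sigma f[S_j]),\qquad\bar\mu=\mathbb E\mu^\circ.$$

The measure $\bar\mu$ is deterministic. Let $\mathbb E_j$ denote integration over $z_j$ alone.

### B.1 Two Basic Estimates

For $T\succeq0$, put

$$W(T)=\sup_{\|v\|=1}\Big|\sqrt{v^\top Tv}-\sqrt{n\,v^\top\Sigma v}\Big|.$$

Then $n\Sigma\preceq2(T+W(T)^2I)$. Deleting $b$ summands from $S$ increases $W$ by at most $\sqrt b$.

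**Lemma 1.** *For $u\ge1$, $\Pr(W(S)>9\sqrt u)\le Cn^2e^{-u}$.*

*Proof.* We use the intrinsic matrix Bernstein inequality (Tropp, 2015, Theorem 7.7.1). Suppose $X_j$ are independent, centered and symmetric, with $\|X_j\|\le b$ and $\sum_j\mathbb EX_j^2\preceq V$. Then, for $x\ge\|V\|^{1/2}+b/3$,

$$\Pr\Big(\big\|\textstyle\sum_jX_j\big\|\ge x\Big)\le\dfrac{8\operatorname{Tr}V}{\|V\|}\exp\Big(-\dfrac{x^2/2}{\|V\|+bx/3}\Big).$$

For $\gamma\ge u$, take $A=(n\Sigma+\gamma I)^{-1/2}$, $X_j=A(z_jz_j^\top-\Sigma)A$, $b=1/\gamma$ and $V=(nA\Sigma A+e_1e_1^\top)/\gamma$. Here $1/\gamma\le\|V\|\le2/\gamma$ and $\operatorname{Tr}V\le(n+1)/\gamma$. With $x=3\sqrt{u/\gamma}$, outside an event of probability $8(n+1)e^{-u}$, all unit vectors satisfy

$$|v^\top(S-n\Sigma)v|\le3\sqrt{u/\gamma}\,(nv^\top\Sigma v+\gamma).$$

Take a union bound over $\gamma=2^iu$ with $0\le i\le\lceil\log_2n\rceil$. Given $v$, put $y=\max(u,nv^\top\Sigma v)$ and choose $\gamma\in[y,2y]$. The right side is at most $9\sqrt{uy}$. Considering $y=u$ and $y>u$ separately gives the claim. ∎

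**Lemma 2.** *For bounded $h$, let $\mathcal I(h)=\mathbb E\|\Sigma^{1/2}(1-\mathbb E_1)h[S_n]\|_F^2$. Then*

$$\mathbb E\big[(\widehat\mu-\mu^\circ)(h)^2\big]\le\bar\mu(h^2)/n+\mathcal I(h).$$

*Proof.* This is the classical leave-one-out variance argument (Rogers & Wagner, 1978). The error is the average of $a_j=(1-\mathbb E_j)z_j^\top h[S_j]z_j$, and $\mathbb Ea_j^2\le\mathbb E\|h[S_j]z_j\|^2=\bar\mu(h^2)$.

The operators $1-\mathbb E_j$ are commuting orthogonal projections. Put $J=(1-\mathbb E_1)(1-\mathbb E_n)$ and $B=(1-\mathbb E_1)h[S_n]$. By symmetry,

$$\mathbb E[a_1a_n]=\mathbb E[(Ja_1)(Ja_n)]\le\mathbb E(Ja_n)^2\le\mathbb E(z_n^\top Bz_n)^2\le\mathbb E\|Bz_n\|^2=\mathcal I(h).\qquad∎$$

### B.2 Average Stability of Spectral Projectors

Let $\chi_t(r)=\mathbf 1\{r^2>t\}$ and $L=\log(1+n/\tau)$.

**Lemma 3.** *Let $T\succeq0$ and $T'=T+zz^\top$, where $\|z\|=1$ and $T'$ has rank and norm at most $n$. Then $\Delta_t=\chi_t[T']-\chi_t[T]$ satisfies*

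$$\int_0^n\operatorname{Tr}[(I+T)\Delta_t^2]\,\frac{dt}{t+\tau}\le CL^3.$$

*Proof.* Restrict to the range of $T'$. Let $(s_i',u_i')$ and $(s_j,u_j)$ be the eigenpairs of $T'$ and $T$. The matrix $O_{ij}=\langle u_i',u_j\rangle$ is orthogonal, and the integral equals

$$\sum_{i,j}O_{ij}^2(1+s_j)\Big|\log\frac{s_i'+\tau}{s_j+\tau}\Big|\ \le\ (1+L)\sum_{i,j}O_{ij}^2|\theta(s_i')-\theta(s_j)|,$$

where $\theta(s)=s+\log(s+\tau)$. The inequality uses $\log x\le(1+\log x)(1-1/x)$ for $x\ge1$.

Operator monotonicity of the logarithm gives $E=\theta(T')-\theta(T)\succeq0$. Its trace is $1+\log(1+z^\top(T+\tau I)^{-1}z)\le1+L$. With $\widetilde O_{ij}=\operatorname{sign}(s_i'-s_j)O_{ij}$, the last sum is

$$\sum_{i,j}\widetilde O_{ij}\langle u_i',Eu_j\rangle\le\|\widetilde O\|\operatorname{Tr}E.$$

We bound $\|\widetilde O\|$ by triangular truncation, as in Davies (1988). Rank the at most $2n$ distinct eigenvalues. Group the pairs with $s_i'>s_j$ by the leading binary digit at which their ranks differ. Each group is a union of rectangles with disjoint rows and columns, so $O$ restricted to a group has norm at most one. The pairs with $s_i'<s_j$ are treated alike. Hence $\|\widetilde O\|\le2\lceil\log_2(2n)\rceil\le CL$. ∎

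### B.3 Proof of Theorem 1(a)

Lemma 1 gives $\mathbb EW(T)^2\le C\log n$ when $T$ omits one or two summands of $S$. Adding one of them back, Lemma 3 yields

$$\mathbb E\int_0^n\operatorname{Tr}(\Sigma\Delta_t^2)\frac{dt}{t+\tau}\le\frac{CL^4}n.$$

For $T=S_n-z_1z_1^\top$ and $T'=S_n$, the operator $1-\mathbb E_1$ annihilates $\chi_t[T]$. Therefore $\mathcal I(\chi_t)\le\mathbb E\operatorname{Tr}(\Sigma\Delta_t^2)$. For $T=S_n$ and $T'=S$, Cauchy–Schwarz and symmetry give $\mathbb E[(\mu^\circ-\mu)(\chi_t)^2]\le\mathbb E\operatorname{Tr}(\Sigma\Delta_t^2)$. Together with Lemma 2, these bounds imply

$$\mathbb E\int_0^n(\widehat\mu-\mu)(\chi_t)^2\frac{dt}{t+\tau}\le\frac{CL^4}n.$$

On $[0,\sqrt n]$, each $f\in\mathcal L_\tau$ has the form $f(0)+\int_0^nb(t)\chi_t\,dt$ with $|b(t)|\le1/(t+\tau)$. Since $\int_0^ndt/(t+\tau)=L$, Cauchy–Schwarz bounds the expected squared supremum by $CL^5/n$. ∎

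## C The Variance-Sensitive Bound

We first bound variances for functions localized near one singular value. We then make the bounds uniform and sum over the occupied levels.

### C.1 Conventions and Resolvent Bounds

Write $A\lesssim B$ for $A\le C\Lambda^CB$. Cauchy's estimate gives

$$|f'(r)|\le\frac2{\delta(1+|r|)}\qquad(f\in\mathcal F_\delta), \tag{11}$$

so $f$ oscillates by at most $2\Lambda$ on $[0,\sqrt n]$. Thus $\Xi^2=2\Lambda$ always satisfies (4). This proves the theorem when $n$ is bounded or $\Lambda$ exceeds a fixed positive power of $n$. We may therefore assume that $n$ is large and that each factor hidden by $\lesssim$ is at most $n$.

Set $\ell=\lceil\log^2n\rceil$, $\eta=\delta/2$ and $\omega=2\ell^2\eta^{-4}$. A quantity is *negligible* if it is smaller than every fixed power of $1/n$ for large $n$. Examples are $2^{-\ell}$ and $e^{-\ell^2/2}$.

Call $T$ *good* if $W(T)\le\ell$. If $T$ omits at most $\log n+3$ summands of $S$, Lemma 1 shows that it is good except with probability $e^{-c\log^4n}$. For good $T$ with ordered eigenpairs $(r_i^2,u_i)$, the Courant–Fischer formula and the definition of $W$ give

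$$|r_i-\sigma_i|\le\ell,\qquad\Big|\sqrt{nu_i^\top\Sigma u_i}-r_i\Big|\le\ell. \tag{12}$$

Let $G_T=(T-\zeta^2I)^{-1}$. If $\operatorname{Im}\zeta=y\in(0,1]$ and $r\ge0$, then

$$|r^2-\zeta^2|=|r-\zeta||r+\zeta|\ge y\sqrt{r^2+y^2}\ge y^2\sqrt{1+r^2}.$$

On the line $\operatorname{Im}\zeta=\eta$, we thus always have $\|G_T\|^2\le\omega$. If $T_0$ is good and $T\succeq T_0$, we also have

$$n\Sigma\preceq2\ell^2(I+T),\qquad\|\Sigma^{1/2}G_T\|^2\le\omega/n. \tag{13}$$

For integers $0\le k\le n$, let $\mathcal H_k$ be the real vector space of even holomorphic functions on the strip that are real on $\mathbb R$ and have finite norm

$$\|h\|_{(k)}=\sup_\zeta|h(\zeta)|\,e^{(|\operatorname{Re}\zeta|-k)^2/2}.$$

For these functions and their multiples by real even polynomials, Cauchy's formula and evenness give

$$h[T]=\frac1{\pi i}\int_{\operatorname{Im}\zeta=\eta}\zeta h(\zeta)\,G_T\,d\zeta. \tag{14}$$

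Put $N(h)=\int_{\operatorname{Im}\zeta=\eta}|\zeta h(\zeta)|\,|d\zeta|$, so that $N(h)\le C(1+k)\|h\|_{(k)}$. When every $S_j$ is good, the identity $G_S-G_{S_j}=-G_{S_j}z_jz_j^\top G_S$ and (13) imply

$$|(\mu^\circ-\mu)(h)|\lesssim(1+k)\|h\|_{(k)}/n. \tag{15}$$

### C.2 Smooth Spectral Functions Have Low Degree

**Lemma 4.** *Every function $h$ as in (14) satisfies $\mathcal I(h)\lesssim\bar\mu(h^2)/n+n^{-200}N(h)^2$.*

*Proof.* Take the Hoeffding decomposition of $U=\Sigma^{1/2}h[S_n]$ in the variables $z_1,\dots,z_{n-1}$ (see Efron & Stein, 1981). Let $w_p$ be the total expected squared Frobenius norm of its components of order $p$. Orthogonality and symmetry give $\sum_pw_p=\bar\mu(h^2)$ and

$$\sum_p\binom p\beta w_p=\binom{n-1}\beta\,\mathbb E\Big\|\prod_{i\le\beta}(1-\mathbb E_i)U\Big\|_F^2. \tag{16}$$

In particular, $\mathcal I(h)=\sum_ppw_p/(n-1)$. We now take $\beta=\lceil\log n\rceil$.

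Let $T_0=\sum_{\beta<j<n}z_jz_j^\top$. For $J\subseteq[\beta]$, let $G_J$ be the resolvent of $T_0+\sum_{j\in J}z_jz_j^\top$. Induction on $\beta$, using $G_J=G_\varnothing-\sum_{i\in J}G_\varnothing z_iz_i^\top G_J$, gives

$$\sum_J(-1)^{|J|}G_J=\sum_{(i_1,\dots,i_\beta)}G_\varnothing z_{i_1}z_{i_1}^\top G_{\{i_1\}}z_{i_2}z_{i_2}^\top G_{\{i_1,i_2\}}\cdots z_{i_\beta}z_{i_\beta}^\top G_{[\beta]}, \tag{17}$$

where the sum runs over all orderings of $[\beta]$. Given $T_0$, each resolvent in a product depends only on the vectors to its left.

Multiply the term for the natural ordering by $\Sigma^{1/2}$. Its squared Frobenius norm is

$$\|\Sigma^{1/2}G_\varnothing z_1\|^2\prod_{i<\beta}|z_i^\top G_{[i]}z_{i+1}|^2\ \|G_{[\beta]}z_\beta\|^2.$$

Bound the last factor by $\omega$ and integrate $z_\beta,\dots,z_2$ in turn. If $T_0$ is good, each integration contributes $\|\Sigma^{1/2}G_{[i]}z_i\|^2\le\omega/n$, and the first factor is also at most $\omega/n$. Otherwise the expression is at most $\omega^{\beta+1}$, and this case has probability at most $n^{-\beta}$. The expectation is therefore at most $2\omega(\omega/n)^\beta$.

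The projection in (16) annihilates every term on the left of (17) except $J=[\beta]$. It is a contraction in $L^2$, so (14) and Minkowski's inequality give

$$\sum_p\binom p\beta w_p\le\frac{n^\beta}{\beta!}(\beta!)^2\,2\omega(\omega/n)^\beta N(h)^2\le2\omega(\beta\omega)^\beta N(h)^2.$$

For $p>p_0:=e^{300}\beta^2\omega$, we have $\binom p\beta\ge(p/\beta)^\beta\ge n^{300}(\beta\omega)^\beta$. Hence $\sum_{p>p_0}w_p\le2\omega n^{-300}N(h)^2$. Finally,

$$\mathcal I(h)\le\frac{p_0\,\bar\mu(h^2)}{n-1}+\sum_{p>p_0}w_p,\qquad p_0\lesssim1.\qquad∎$$

### C.3 Local Variance Bounds

**Lemma 5.** *Let $Z$ be either $\widehat\mu-\mu^\circ$ or $(\mu^\circ-\bar\mu)/(1+k)$. For $h\in\mathcal H_k$,*

$$\mathbb EZ(h)^2\lesssim\bar\mu(h^2)/n+n^{-100}\|h\|_{(k)}^2.$$

*Proof.* The first case follows from Lemmas 2 and 4. For the second, normalize $\|h\|_{(k)}=1$ and put $t=(1+k)^2$. Let $T=T_0+zz^\top$ and $T'=T_0+z'z'^\top$, where $T_0$ has $n-2$ summands and $z,z'$ are further independent features. Jensen's inequality and the Efron–Stein inequality give

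$$\operatorname{Var}\mu^\circ(h)\le\operatorname{Var}\operatorname{Tr}(\Sigma h[T])\le n\,\mathbb E\big[\operatorname{Tr}\Sigma(h[T]-h[T'])\big]^2. \tag{18}$$

The event that $T_0$ is not good contributes negligibly, so we work on its complement.

Set $a(\zeta)=(\zeta^2+t)h(\zeta)$ and $\Delta=a[T]-a[T']$. Then

$$h[T]-h[T']=\big(\Delta+h[T](z'z'^\top-zz^\top)\big)(T'+tI)^{-1}.$$

By (13), $\|(T'+tI)^{-1}\Sigma^{1/2}\|^2\le2\ell^2/(nt)$. Consequently,

$$n\big[\operatorname{Tr}\Sigma(h[T]-h[T'])\big]^2\lesssim\frac1t\Big(\|\Sigma^{1/2}\Delta\|_1^2+\|\Sigma^{1/2}h[T]z\|^2+\|\Sigma^{1/2}h[T]z'\|^2\Big). \tag{19}$$

The last two squared norms have expectation $\lesssim\bar\mu((1+r^2)h^2)/n$. For $z$, this follows from exchangeability of the summands of $T$. For $z'$, it follows from (13).

For the first term, we show that $\Delta$ nearly has low rank. By (14), $a[T]-a[T_0]$ is an integral of the rank-one matrices $G_{T_0}zz^\top G_T$. The part of the line with $\big||\operatorname{Re}\zeta|-k\big|>\ell$ contributes negligibly in trace norm. Split the remainder into $O(\ell/\delta)$ segments of length at most $\eta/2$.

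Within distance $\eta/2$ of the line, the vector $G_{T_0}z$ is holomorphic and bounded by $4\eta^{-2}$. On each segment, replace it by its Taylor polynomial of degree $\ell$ at the midpoint. The error is $O(\eta^{-2}2^{-\ell})$. The columns of the resulting integral lie in the span of $O(\ell^2/\delta)$ Taylor coefficients. The same argument applies to $T'$. Thus $\Delta$ is within negligible trace norm of a matrix of rank $\lesssim1$.

Up to a negligible term, it follows that $\|\Sigma^{1/2}\Delta\|_1^2\lesssim\|\Sigma^{1/2}\Delta\|_F^2$. Since $N(a)\le Cn^3$, Lemma 4 gives

$$\mathbb E\|\Sigma^{1/2}\Delta\|_F^2=2\mathcal I(a)\lesssim\bar\mu(a^2)/n+n^{-190}.$$

For $r\le k+\ell$ we have $r^2+t\lesssim t$, and for larger $r$ the function $h$ is negligible. Substitution into (18) and (19) gives $\operatorname{Var}\mu^\circ(h)\lesssim t\bar\mu(h^2)/n+n^{-100}$. ∎

**Lemma 6.** *There are random variables $\xi_k\ge n^{-1/2}$ with $\mathbb E\xi_k^2\lesssim1/n$ such that, for both choices of $Z$ and all $h\in\mathcal H_k$,*

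$$|Z(h)|\le\xi_k\big(\bar\mu(h^2)^{1/2}+n^{-20}\|h\|_{(k)}\big).$$

*Proof.* Let $Jh$ list the Taylor coefficients of $h$ up to order $\ell$ on a $(\delta/4)$-net of $[k-\ell,k+\ell]\cap[0,\infty)$. The bounded linear map $J$ has rank $M\lesssim1$. If $Jh=0$, Cauchy's estimates and Gaussian decay show that $\sup_{\mathbb R}|h|$ is a negligible multiple of $\|h\|_{(k)}$.

We use a barycentric spanner (Awerbuch & Kleinberg, 2008). Choose $h_1,\dots,h_M$ in the unit ball whose images span a parallelepiped of at least half the supremal volume. Write $h_v=\sum_iv_ih_i$. By Cramer's rule, each $h$ in the unit ball equals $h_v+h_0$ with $|v_i|\le2$ and $Jh_0=0$. Since $\|h_0\|_{(k)}\le2M+1$, the remainder is negligible on $\mathbb R$.

Define the positive definite form $q(v)=\bar\mu(h_v^2)+n^{-50}\|v\|^2$. Lemma 5 gives $\mathbb EZ(h_v)^2\lesssim q(v)/n$. Summing over a $q$-orthonormal basis yields

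$$\mathbb E\sup_{v\ne0}\frac{Z(h_v)^2}{q(v)}\lesssim\frac Mn\lesssim\frac1n.$$

Let $\xi_k$ be $n^{-1/2}$ plus the square roots of the two suprema. For the decomposition above, $q(v)^{1/2}\le\bar\mu(h^2)^{1/2}+n^{-20}$ and $|Z(h_0)|\le2\sup_{\mathbb R}|h_0|\le n^{-21}$. Homogeneity completes the proof. ∎

### C.4 Proof of Theorem 1(b)

Work on the event that $S$ and all $S_j$ are good. Its complement has negligible probability, and there we take $\Xi^2=2\Lambda$.

**Localization.** Let $f\in\mathcal F_\delta$, and subtract a constant so that $\mu(f)=0$. For $0\le k\le n$, the definition of $\mathcal F_\delta$ and (11) give

$$|f(k)|\lesssim1,\qquad|f(\zeta)-f(k)|\lesssim\frac{\big(1+\big||\operatorname{Re}\zeta|-k\big|\big)^2}{1+k}. \tag{20}$$

We use the even entire partition of unity

$$\psi_k(\zeta)=\pi^{-1/2}\int_{k\le|y|<k+1}e^{-(\zeta-y)^2}dy,\qquad k\ge0.$$

It satisfies $0\le\psi_k\le1$ on $\mathbb R$ and $|\psi_k(\zeta)|\le Ce^{-3(|\operatorname{Re}\zeta|-k)^2/4}$ on the strip. With $b_k=|f(k)|+1/(1+k)$, we obtain

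$$\|\psi_kf\|_{(k)}\lesssim b_k,\qquad\|\psi_k^2f^2\|_{(k)}\lesssim b_k^2.$$

Let $\mathcal K$ be the set of integers $k\ge0$ within $3\ell$ of some $\sigma_i$. Then $1\le|\mathcal K|\lesssim K$. By (12), the sum $\sum_{k\notin\mathcal K}\psi_k$ is negligible on the supports of $\mu$ and $\widehat\mu$.

**Comparing expected and realized variances.** For $k\in\mathcal K$, we claim that

$$\bar\mu(\psi_k^2f^2)+\frac{(1+k)^2b_k^2}n\ \lesssim\ Y_k:=\mu\big(f^2\mathbf 1\{|r-k|\le4\ell\}\big)+\xi_k^2. \tag{21}$$

By (20), there is a threshold $A\lesssim1$ with the following property. If $(1+k)|f(k)|>A$, then $k\ge10\ell$, and $|f(r)-f(k)|\le|f(k)|/2$ whenever $|r-k|\le4\ell$.

Suppose first that $(1+k)|f(k)|>A$. The set $I=\{i:|\sigma_i-k|\le3\ell\}$ is nonempty. For $i\in I$, (12) places the $i$th singular value of $S$ within $4\ell$ of $k$, with weight $u_i^\top\Sigma u_i\ge k^2/(4n)$. Hence

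$$Y_k\ge\frac{|I|k^2f(k)^2}{16n}+\frac1n.$$

For any good $T$, every singular value within $\ell$ of $k$ has its index in $I$ and weight at most $4k^2/n$. Averaging over an independent copy $T$ of $S_n$, with $f$ fixed, gives

$$\bar\mu(\psi_k^2f^2)\le\frac{9|I|k^2f(k)^2}n+\frac1n.$$

These two bounds prove (21) in this case.

Otherwise $b_k\lesssim1/(1+k)$, so the second term of (21) is $\lesssim1/n\le\xi_k^2$. The function $h=\psi_k^2f^2$ is nonnegative on $\mathbb R$ and has $\|h\|_{(k)}\lesssim(1+k)^{-2}$. Therefore $\bar\mu(h^2)\lesssim\bar\mu(h)/(1+k)^2$, and Lemma 6 gives

$$|\bar\mu(h)-\mu^\circ(h)|\lesssim\xi_k\big(\bar\mu(h)^{1/2}+n^{-20}\big).$$

Solving this inequality yields $\bar\mu(h)\lesssim\mu^\circ(h)+\xi_k^2$. By (15), $\mu^\circ(h)\lesssim\mu(h)+1/n\lesssim Y_k$. This proves the claim.

**Summation.** Lemma 6, (15) and (21) give

$$|(\widehat\mu-\mu)(\psi_kf)|\lesssim\xi_k\big(\bar\mu(\psi_k^2f^2)^{1/2}+n^{-20}\big)+\frac{(1+k)b_k}n\lesssim\xi_k\sqrt{Y_k}.$$

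Put $\xi^2=\sum_{k\in\mathcal K}\xi_k^2$. This variable does not depend on $f$, and $\mathbb E\xi^2\lesssim K/n$. Each $r$ lies in at most $8\ell+1$ of the windows in (21). Cauchy–Schwarz therefore gives

$$|(\widehat\mu-\mu)(f)|\lesssim\xi\sqrt{\mu(f^2)+\xi^2}.$$

Taking $\Xi=C\Lambda^C\xi$ proves (4). ∎

## D Guidance, Repair and the Entropy Wall

We use three properties of $\mathcal G_\delta$.

- Each member has positive real part on the strip. Since $|\log(1+u)|\le2|u|$ for $|u|\le1/2$, the logarithm of a ratio of two members belongs to $\mathcal F_\delta$.
- By Cauchy's estimate, $\log g$ oscillates by at most $\Lambda/2$ on $[0,\sqrt n]$.
- The cone is closed under $g\mapsto g^\alpha$ for $0\le\alpha\le1$, because $|(1+u)^\alpha-1|\le1-(1-|u|)^\alpha\le|u|$.

### D.1 Proofs of Theorems 2 and 3(a)

Theorem 2(a) follows from Theorem 1(a), since the regret is at most $1/n+2\lambda\sup_{\mathcal L_\tau}|\widehat\mu(f)-\mu(f)|$.

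For the faster rate, we use the midpoint argument for convex likelihood classes (van de Geer, 1993).

**Lemma 7.** *Let $\nu$ be a nonzero finite measure on $[0,\sqrt n]$, possibly depending on the sample. Put $F(g)=\mu(\log g)-\log\nu(g)$, and let $\widehat g$ maximize $\widehat F$ over $\mathcal G_\delta$ to within $1/n$. Then*

$$\sup_{g\in\mathcal G_\delta}F(g)-F(\widehat g)\le C\Lambda\Xi^2+2/n.$$

*Proof.* Fix $g$ and rescale so that $\nu(g)=\nu(\widehat g)=1$. Then $f=\log(g/\widehat g)$ vanishes somewhere in $[0,\sqrt n]$, so $|f|\le\Lambda$ there. Define

$$f_1=\log\frac{g+\widehat g}{2\widehat g}=\frac f2+\log\cosh\frac f2\ \in\mathcal F_\delta.$$

On that interval, $|f_1|\le|f|$ and $f_1\ge f/2+cf^2/\Lambda$. Near-optimality of $\widehat g$ gives $\widehat\mu(f_1)\le1/n$. By (4),

$$\tfrac12\mu(f)\le\frac1n+\Xi^2+\Xi\sqrt{\mu(f^2)}-\frac c\Lambda\mu(f^2)\le\frac1n+C\Lambda\Xi^2.$$

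Since $F(g)-F(\widehat g)=\mu(f)$, the lemma follows. ∎

Taking $\nu=\mu_{P_{\mathrm{ref}}}$ and using (6) and $\Gamma(1)=0$ proves Theorem 2(b). Taking $\nu(g)=\operatorname{Tr}g[S]$ and using (7) proves Theorem 3(a). In both cases we enlarge the constant in (2). ∎

### D.2 Proof of Corollary 1

The function $f(r)=1/(1+r^2)$ belongs to $\mathcal L_1$, and $0\le V_f\le1$. Put $l_j=z_j^\top(S+I)^{-1}z_j\le1/2$, so that $\mathbb El_j=a$. The Sherman–Morrison formula gives

$$\mathbb E\widehat\mu(f)=\mathbb E\frac{l_1}{1-l_1}\ge a+a^2.$$

Also $\mathbb E\mu_{P_{\mathrm{ref}}}(f)\le a+b$, where $b=\mathbb E\|\Sigma_{P_{\mathrm{ref}}}-S/n\|_1$. Hoeffding's lemma yields $\mathbb E\widehat{\operatorname{Gain}}(tf)\ge t(a^2-b)-t^2/8$ for $t\ge0$. Choose $t=4(a^2-b)_+\le1$, and apply near-optimality of $\widehat f$ and Theorem 1(a). ∎

### D.3 Proof of Theorem 3(b)

Choose $\alpha>0$ so that the numbers $\theta_i^0=\alpha^2(m+i)^2$, $1\le i\le m$, sum to $n$. Then $\theta_i^0\ge n/(4m)$ and $\alpha\ge\sqrt{n/(4m^3)}\ge10\ell$. Put $b=c_0\sqrt{n/m}$ for a small constant $c_0$. For $v\in\{\pm1\}^{m/2}$, define

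$$\theta_{2j-1}=\theta^0_{2j-1}+v_jb,\qquad\theta_{2j}=\theta^0_{2j}-v_jb,\qquad p_i=\theta_i/n.$$

Each $\sqrt{\theta_i}$ moves by at most one, so $K=m$.

If two sign vectors differ in one coordinate, the chi-squared bound shows that their $n$-sample laws have KL divergence at most $Cb^2m/n=Cc_0^2$. For small $c_0$, their total variation distance is at most $1/2$. With uniform $v$, any estimate of each sign therefore errs with probability at least $1/4$. Summing over coordinates, as in Assouad's lemma, gives some $v$ with

$$\mathbb E\|p-\operatorname{diag}\widetilde\Sigma\|_1\ge cmb/n.$$

The quantum Pinsker inequality $D_{\mathrm{mat}}(A\|B)\ge\|A-B\|_1^2/2$ now gives $\mathbb ED_{\mathrm{mat}}(\Sigma\|\widetilde\Sigma)\ge cm/n$.

It remains to show that the oracle is almost exact. Suppose $S$ is good, and put $r_i=\sqrt{S_{ii}}$. Then $|r_i-\sqrt{\theta_i}|\le\ell$, and the $r_i$ are separated by at least $7\ell$. Define

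$$g(\zeta)=(1+\zeta^2)\Big(1+\sum_ia_i\big[e^{-(\zeta-r_i)^2}+e^{-(\zeta+r_i)^2}\big]\Big),\qquad a_i=\frac{\theta_i}{1+r_i^2}-1=O(\ell/r_i).$$

On $|\operatorname{Im}\zeta|\le1$, the sum over $i$ is uniformly $o(1)$, and its derivative is $O(\ell/(1+|\operatorname{Re}\zeta|))$. Hence $|g'(\zeta)|\le C\ell g(r)/(1+|r|)$ for $|\zeta-r|\le1$. Since $\delta\ell\to0$, we have $g\in\mathcal G_\delta$ for large $n$.

By separation, each $g(r_i)/\theta_i-1$ is negligible, and so is $R(g)$. When $S$ is not good, we use $R_\star\le R(1)\le\log m$. Thus $\mathbb ER_\star$ is negligible. ∎

### D.4 Proof of Theorem 4

Let $\nu_g(f)=\operatorname{Tr}(M_gf[S])$. By (7),

$$\Delta:=\nu_g(\log g)-\mu(\log g)=\rho_\star+R(g)-H(M_g),\qquad|\Delta|\le\Lambda.$$

For $0\le t\le1$, Hoeffding's lemma gives

$$R(g^{1-t})-R(g)=t\mu(\log g)+\log\nu_g(e^{-t\log g})\le-t\Delta+t^2\Lambda^2/8.$$

Taking $t=\Delta_+/\Lambda^2$ yields $R(g)-R_\star\ge\Delta_+^2/(2\Lambda^2)$, which is (9). If $H(M_g)\le\rho_\star$, then $\Delta\ge R(g)\ge R_\star$, proving the second claim.

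The same calculation applies to the objective (8), with $\widehat\mu$ in place of $\mu$. It gives $\nu_{\widehat g}(\log\widehat g)-\widehat\mu(\log\widehat g)\le\Lambda\sqrt{2/n}$. Evenness and Cauchy's estimates imply, for $r\ge0$,

$$|(\log\widehat g)'(r)|\le\min\Big\{\frac{2r}{\delta^2},\ \frac1{2\delta(1+r)}\Big\}.$$

Thus $\log\widehat g\in2\delta^{-2}\mathcal L_1$, and Theorem 1(a) proves (10). ∎

### D.5 Proof of Proposition 1

The function $m$ is entire. Fix $r\ge0$, and put $s=r^2$, $w=1+r$, $y=\log(\theta/(1+s))$ and $Y=wy$. For $u\in[0,1]$, let $\mathsf E_u$ be expectation under the law proportional to $\theta^{s+u}e^{-\theta}d\Pi$. Relative to its value at $\theta=1+s$, the likelihood is

$$\exp\{-(1-u)y-(1+s)(e^y-1-y)\}.$$

We have $(1+s)(e^y-1-y)\ge c(|Y|-1)$. For large $w$, half of this bound absorbs the linear term, up to a constant. For bounded $w$, the restriction $\theta\ge1/N$ bounds that term by $\log N+C$. The likelihood ratio is thus at most $N^Ce^{-c|Y|}$.

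On $0\le Y\le1$ the ratio is at least $c$, so its integral against $\Pi$ is at least $c/N$. The Lebesgue component of the posterior is a Gamma law of shape $s+u+1$ conditioned on $\theta\ge1/N$. Under that law, $e^{c|Y|}$ has bounded expectation. Combining the two components gives $\mathsf E_ue^{c|Y|}\le N^C$. After decreasing $c$, Jensen's inequality yields $\mathsf E_ue^{c|Y|/\log N}\le2$.

For $|\zeta-r|<\delta$, put $a=(\zeta^2-s)/w$, so that $|a|\le2\delta$. Then

$$\frac{g(\zeta)}{g(r)}=\frac{\mathsf E_1e^{aY}}{\mathsf E_0e^{aY}},\qquad\mathsf E_1e^{aY}-\mathsf E_0e^{aY}=\frac1w\int_0^1\operatorname{Cov}_u(e^{aY}-1,\,Y)\,du.$$

For $\delta\le c/\log^2N$, the denominator is within $1/2$ of one, which also shows that $g$ is holomorphic on the strip. The difference has modulus at most $C\delta\log^2N/w\le1/(4w)$. Hence $g\in\mathcal G_\delta$. ∎
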